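# The $L_{0/1}$ Soft-Margin Support Vector Machine with Dithered Margins Is Minimax Optimal for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support vector machine (SVM) that pays one unit for each margin violation, known as the $L_{0/1}$-SVM, is often called the ideal soft-margin SVM. We determine in what statistical sense it deserves that name. Fix any kernel and any input domain. Let $d$ be the largest number of inputs that classifiers of norm at most $R$ can shatter with unit margin, and suppose that one such classifier violates the margin with probability at most $\tau$. We prove that, once the required margins are perturbed by small independent random amounts, every global minimizer with a suitable penalty has error $\tau+O(\sqrt{\tau d/m}+d/m)$ on $m$ samples. This matches the minimax lower bound for each kernel separately, including its dependence on the confidence. Without the perturbation, the same bound holds with a logarithm in the last term. That logarithm is unavoidable, even for the classical hard-margin SVM. The proofs rest on a new inequality that counts the stationary points of the perturbed model.

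## 1 Introduction

Support vector machines classify by the sign of an affine function, which is trained by trading the width of the margin against the samples that violate it. Let $\mathcal H$ be a separable real Hilbert space. Let $(x_i,y_i)$, $i\in\mathbb N_m:=\{1,\dots,m\}$, be independent samples from a distribution $P$ on $\mathcal H\times\{-1,1\}$. In a kernel machine, $x_i$ is the feature vector of an input. For $\theta=(w,b)\in\mathcal H\times\mathbb R$, write
$$g_i(\theta):=y_i(\langle w,x_i\rangle+b),\qquad \mathrm{err}(\theta):=P\{y(\langle w,x\rangle+b)\le0\}.$$

Cortes and Vapnik [1] wished to count the violations, and used a convex loss instead for computational reasons. Wang, Shao, Zhou, Zhang and Xiu [2] returned to the counting model
$$\min_\theta\ f(\theta):=\tfrac12\|w\|^2+C\,k(\theta),\qquad k(\theta):=\|u_+\|_0,\quad u_i:=t_i-g_i(\theta), \tag{1}$$
with all $t_i=1$. Here $\|u_+\|_0$ is the number of positive $u_i$. They introduced its P-stationary points, designed an algorithm, observed robustness to flipped labels, and left kernels for future work. The reason to solve such a hard problem is the belief that its solutions predict as well as any method can. This paper examines that belief for two versions of (1):

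- the *plain* model of [2], where $t_i=1$;
- the *dithered* model, where $t_i=1-\eta s_i$, the $s_i$ are independent and uniform on $(0,1)$, and $\eta>0$ is a small constant.

The standard we apply is minimax optimality on each fixed domain. This is stronger than optimality over all of $\mathbb R^n$ or over the whole unit ball, which are two special cases. The contributions are as follows.

(C1) The dithered $L_{0/1}$-SVM is minimax optimal, up to a universal constant, for every domain in every Hilbert space, under arbitrary label noise. The features need not be bounded. The result follows from a data-dependent risk bound that holds for all $C$ simultaneously.

(C2) The plain $L_{0/1}$-SVM has the optimal noise-dependent term for every kernel, and loses at most a logarithm in the remaining term.

(C3) This logarithm is real. On a domain whose minimax error is $O(1/m)$, the hard-margin SVM and the plain $L_{0/1}$-SVM, for every $C$, can have error at least $(\log m)/(4m)$.

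(C4) We prove a counting inequality for the stationary points of the dithered model, which may have arbitrarily many support vectors. It also gives a risk bound for every P-stationary point.

Section 2 reviews earlier work. Section 3 states the optimality results, and Section 4 presents the counting inequality. Section 5 concludes. Proofs are collected in the Supplement.

## 2 Related Work

Most work on (1) concerns optimization, including the kernel extensions [4], [5] and the duality theory [6]. Brooks [3] proved consistency results. Convex surrogates cannot meet our standard, since their worst-case error on the unit ball is of order $\min\{\tau R,1\}$ [7]. The closest statistical results fall into three groups.

- *Uniform margin bounds.* Bounds through the fat-shattering dimension apply to each kernel, but carry logarithmic factors [8]. On the unit ball, Larsen and Schalburg [9] obtain the deviation $\sqrt{\tau R^2\log(e/\tau)/m}+R^2\log(em/R^2)/m$. Both logarithms are necessary for a bound that covers all classifiers [10].
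- *Separable data.* The hard-margin SVM has the optimal error $O(n/m)$ in $\mathbb R^n$, by Bousquet, Hanneke, Moran and Zhivotovskiy [11]. It has the optimal error $O(R^2/m)$ on the unit ball, by Hanneke and Kontorovich [12], [13]. Contribution (C3) shows that these two results do not extend to all domains.
- *Optimal agnostic learning.* For some VC classes, every learner that outputs a member of the class loses a factor $\sqrt{\log(1/\tau)}$ [14]. Mathiasen, Qian and Zhivotovskiy [15] construct an optimal learner for VC classes without this restriction. Margin classes need not have finite VC dimension. They are partial concept classes, for which [16] gives bounds with logarithmic losses.

To our knowledge, no regularized risk minimizer was known to be optimal for every kernel.

Several ingredients are borrowed. Counting solutions by deleting constraints at random goes back to [18], [19], and counts of deleted constraints underlie [13]. Removing degeneracy by a random perturbation is the idea of smoothed analysis [20]. We chain mutual information as in [21], on a double sample as in [22]. The covering argument for the plain model is that of [23]. Links between shattering and the spectrum of a kernel appear in [24].

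## 3 Statistical Optimality of the $L_{0/1}$-SVM

Throughout, $0<\eta\le1/100$, logarithms are natural, and $\log_+:=\max\{\log,0\}$. The letter $c$ denotes positive absolute constants that may change from line to line and do not depend on $\eta$. The letter $K$ denotes constants that depend only on $\eta$.

Problem (1) always has a global minimizer, since it is the best of finitely many hard-margin problems.

### 3.1 Margin Dimension and the Minimax Benchmark

**Definition 3.1.** For $X\subseteq\mathcal H$ and $R>0$, the *margin dimension* $d_X(R)$ is the largest size of a subset of $X$ on which every labeling is realized, with $y(\langle w,x\rangle+b)\ge1$, by some $(w,b)$ with $\|w\|\le R$. The class $\mathcal D(X,R,\tau)$ consists of the distributions on $X\times\{-1,1\}$ for which some $\theta^*$ with $\|w^*\|\le R$ satisfies
$$P\{y(\langle w^*,x\rangle+b^*)<1\}\le\tau .$$

The margin dimension has a geometric description.

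**Lemma 3.1.**

(i) Let $Z\subset\mathcal H$ be finite and $d=d_Z(R)$. There is a subspace $U$ with $\dim U\le2d+1$ and $\mathrm{dist}(x,U)^2\le4(d+1)/R^2$ for all $x\in Z$.

(ii) If $X$ lies within distance $\rho$ of a subspace of dimension $r$, then $d_X(R)\le2(r+1)+2\pi\rho^2R^2$.

For example, $d_X(R)=n+1$ for $X=\mathbb R^n$, and $d_X(R)\asymp R^2$ on an infinite-dimensional unit ball. For a Sobolev kernel of smoothness $\nu>n/2$ on $[0,1]^n$, standard approximation estimates give $d_X(R)\asymp R^{n/\nu}$ for large $R$. This is polynomially smaller than $R^2$.

The benchmark is the classical lower bound [17, Ch. 14], applied to a shattered set.

**Proposition 3.1.** Let $d_X(R)\ge2$, $0\le\tau\le1/4$, $0<\delta\le1/10$ and $d:=d_X(R)+\log(e/\delta)\le m$. For every learning algorithm there is a $P\in\mathcal D(X,R,\tau)$ under which, with probability at least $\delta$, its error is at least
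$$\tau+c\left(\sqrt{\frac{\tau d}{m}}+\frac dm\right).$$

Lemma 3.1 and Proposition 3.1 are proved in Supplement S.1.

### 3.2 Risk of Global Minimizers

To treat both models together, define
$$\phi(d):=\begin{cases}1,&\text{dithered model},\\ \log(e+m/d),&\text{plain model}.\end{cases}$$
In both cases $\phi\ge1$, $\phi$ is nonincreasing, and $d\,\phi(d)$ is increasing.

**Theorem 3.1.** There is an absolute constant $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. Fix any $P$, $m$, $R>0$, $\beta\in(0,1]$ and $\delta\in(0,1)$, and put
$$\hat d:=d_{\{x_1,\dots,x_m\}}(R)+\log(e/\delta).$$
With probability at least $1-\delta$, for every $C>0$, every global minimizer $\theta$ of (1) satisfies
$$m\,\mathrm{err}(\theta)\le(1+\beta)k(\theta)+\frac{\|w\|^2}{4C}+K\Big(\frac1\beta+\phi(\hat d)\Big)\hat d\,\Big(1+\frac{\|w\|^2}{R^2}\Big). \tag{2}$$

In the plain model, $\eta$ is only a parameter of the proof. Taking $\eta=\eta_0$ makes $K$ universal in both models.

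**Corollary 3.1 (minimax optimality).** Let $\eta\le\eta_0$ and $d:=d_X(R)+\log(e/\delta)<\infty$. There is a penalty $C$, of order $R^2/(\sqrt{m\tau d}+d\phi(d))$, with the following property. For every $P\in\mathcal D(X,R,\tau)$, with probability at least $1-\delta$, every global minimizer of (1) satisfies
$$\mathrm{err}(\theta)\le\tau+K\left(\sqrt{\frac{\tau d}{m}}+\frac{d\,\phi(d)}{m}\right).$$

Both results are proved in Supplement S.4.

**Remark 3.1.**

- The dithered model matches Proposition 3.1 throughout its range.
- The plain model matches it whenever $\tau\ge(d/m)\log^2(e+m/d)$.
- The right side of (2) depends only on the training set. It remains valid when $C$ is chosen from the data, for instance by cross validation.

### 3.3 Dithering Is Necessary

**Theorem 3.2.** Let $X\subset\ell_2$ be the set of points within distance $1$ of a fixed three-dimensional subspace, so that $d_X(2)\le34$. There are distributions $P_m\in\mathcal D(X,2,0)$ for which the following holds with probability tending to one as $m\to\infty$. The hard-margin SVM, and every global minimizer of the plain model for every $C>0$, have error at least $(\log m)/(4m)$.

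The proof is in Supplement S.5. On the same distributions, the dithered model has error $O(\log(e/\delta)/m)$. The example uses vectors of very different lengths, so it does not predict poor behavior for commonly used kernels.

## 4 Counting Stationary Points

### 4.1 Supported Points

**Definition 4.1.** Let $J$ index finitely many labeled points with thresholds $t_i>0$. A pair $\theta$ with $w\ne0$ is a *supported point* of $J$ if there are $\alpha_i\ge0$ such that
$$w=\sum_{i\in J}\alpha_iy_ix_i,\qquad \sum_{i\in J}\alpha_iy_i=0,\qquad \alpha_iu_i=0\quad(i\in J). \tag{3}$$
Denote the set of supported points by $\mathcal P(J)$, and put
$$k_J(\theta):=\#\{j\in J:u_j>0\},\qquad \pi_J(\theta):=\prod_{j\in J:\,u_j>0}\min\{1,u_j/\eta\}.$$

A global minimizer of (1) minimizes $\|w\|$ subject to the constraints that it satisfies. If $w\neq0$, the Karush–Kuhn–Tucker conditions show that it is supported.

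A *P-stationary point with constant $\gamma>0$*, in the sense of [2], is a pair that satisfies (3) with $\alpha_i\le\sqrt{2C/\gamma}$ and whose positive $u_i$ all exceed $\sqrt{2\gamma C}$.

**Theorem 4.1 (counting inequality).** Fix labeled points indexed by $J$, all within distance $\rho>0$ of a subspace of dimension at most $r$. Let the thresholds be dithered, and put $\lambda:=4\rho^2/\eta$. Then
$$\mathbb E_s\sum_{\theta\in\mathcal P(J)}e^{-\lambda\|w\|^2}\,4^{-k_J(\theta)}\,\pi_J(\theta)\le3^{r+1}. \tag{4}$$

The proof is in Supplement S.2. The bound involves neither $|J|$ nor the number of support vectors.

**Remark 4.1.** In $\mathbb R^n$, inequality (4) with $r=n$ holds without dithering, by the argument of [18], [19]. A supported point has a representation (3) with at most $n+1$ support vectors. It is the unique hard-margin solution of any set that contains those vectors and none of its violators. Keeping each index with probability $3/4$ therefore gives $\sum_\theta(3/4)^{n+1}4^{-k_J(\theta)}\le1$.

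The proof of Theorem 3.1 uses the learner's dithering only through (4). Hence the plain model in $\mathbb R^n$ satisfies (2) with $\phi=1$ and with $n+\log(e/\delta)$ in place of $\hat d$.

### 4.2 Risk of P-Stationary Points

**Theorem 4.2.** In the dithered model, fix $P$, $m$, $R$ and $\delta$, and let $\hat d$ be as in Theorem 3.1. With probability at least $1-\delta$, for all $C,\gamma>0$, every P-stationary point with constant $\gamma$ satisfies
$$m\,\mathrm{err}(\theta)\le c\,k(\theta)\Big(1+\log_+\frac{\eta}{\sqrt{2\gamma C}}\Big)+K\hat d\,\Big(1+\frac{\|w\|^2}{R^2}\Big).$$

The proof is in Supplement S.3. The case $k=0$ shows that the dithered hard-margin SVM, a convex quadratic program, is optimal for every kernel on separable data.

Global optimality improves the coefficient of $k$ to $1+\beta$, for the following reason. Train a hard-margin SVM on a sparse subsample of the points that $\theta$ satisfies. This competitor has essentially no larger norm than $\theta$, and it violates few of those points. If $\theta$ is globally optimal, the competitor cannot have many fewer violations than $\theta$. The two classifiers must therefore violate nearly the same points. A sparse subsample thus almost determines the violation set, which limits overfitting.

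## 5 Conclusion

With slightly randomized margins, the $L_{0/1}$-SVM attains the minimax rate for every kernel. The plain model does so outside the nearly noiseless regime, where it can lose exactly a logarithm.

These are statistical results. They do not make (1) easier to solve, their constants are not optimized, and the penalty in Corollary 3.1 depends on the parameters of the class. Algorithms that only reach a P-stationary point of the dithered model are covered by Theorem 4.2.

## Supplement

### S.1 Proofs of Lemma 3.1 and Proposition 3.1

**Lemma 3.1(i).** Put $n=2d+2$ and $\rho^2=2n/R^2$. Among the sets $T\subseteq Z$ with $|T|\le n$, choose one that maximizes $\det(\mathrm{Gram}\,T)/\rho^{2|T|}$. The empty set has value $1$.

If $|T|<n$, adding a point cannot increase the value. So every point of $Z$ lies within $\rho$ of $\mathrm{span}\,T$, as required.

Suppose that $|T|=n$. Removing a point cannot increase the value, so each point of $T$ is at distance at least $\rho$ from the span of the others. The dual basis $w_1,\dots,w_n$ of $T$ therefore has $\|w_i\|\le1/\rho$. For independent random signs, $\mathbb E\|\sum_i\pm w_i\|^2\le R^2/2$. By Markov's inequality, at least $2^{n-1}$ labelings of $T$ are realized with unit margin and norm at most $R$. Since $2^{n-1}>\sum_{i\le d}\binom ni$, the Sauer–Shelah lemma gives $d+1$ shattered points. This is a contradiction.

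**Lemma 3.1(ii).** Suppose that $x_1,\dots,x_n$ are shattered and $n>2(r+1)$. Write $x_i=x_i^U+x_i^\perp$, where $U$ is the subspace. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto
$$\Big\{v:\sum_iv_i=0,\ \sum_iv_ix_i^U=0\Big\}.$$
Then $\mathrm{tr}\,\Pi>n/2$. Let $v$ be the projection of a standard Gaussian vector. Labeling the points by the signs of $v$ gives $\|v\|_1\le R\|\sum_iv_ix_i^\perp\|$.

The left side has mean $\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,n/2$. The right side has mean at most $R\rho\sqrt n$. Hence $n\le2\pi\rho^2R^2$. ∎

**Proposition 3.1.** Take shattered points $x_0,\dots,x_n$ and a number $0<a\le m/4$. Put
$$\epsilon=\sqrt{\tau a/m}+\frac a{2m},\qquad q=2\tau+\epsilon<1.$$
Then $\epsilon^2/q\le a/m$. Give $x_0$ mass $1-q$ and label $1$. For $\sigma\in\{-1,1\}^n$, give each $x_j$ with $j\geq1$ mass $q/n$, and label it $\sigma_j$ with probability $(1+\epsilon/q)/2$. These distributions belong to $\mathcal D(X,R,\tau)$. A classifier that disagrees with a fraction $z$ of the $\sigma_j$ has error at least $\tau+\epsilon z$.

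Two distributions that differ in one $\sigma_j$ have Hellinger affinity at least $1-a/(mn)$. By Le Cam's inequality and averaging over $\sigma$, some $\sigma$ has
$$\mathbb Ez\ge\tfrac14\big(1-a/(mn)\big)^{2m}\ge\tfrac14e^{-4a/n}.$$
With $n=d_X(R)-1$ and $a=n/8$, we get $z\ge1/20$ with probability at least $1/10$. With $n=1$ and $a=\frac14\log\frac1{4\delta}$, we get $z=1$ with probability at least $\delta$. One of these choices has $a\ge d/32$. ∎

### S.2 Proof of Theorem 4.1

**Step 1: parametrization.** Call a nonempty $F\subseteq J$ *independent* if the vectors $y_i(x_i,1)$, $i\in F$, are linearly independent. For such an $F$, the matrix $G=(y_iy_j\langle x_i,x_j\rangle)_{i,j\in F}$ is positive definite on $y_F^\perp$. The system
$$G\alpha+by_F=t_F,\qquad y_F^\top\alpha=0$$
therefore has a unique solution. It has the form $\alpha=Wt_F$, where the positive semidefinite matrix $W$ is given by
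$$v^\top Wv=\max_{\alpha\perp y_F}\,(2\alpha^\top v-\alpha^\top G\alpha). \tag{5}$$
Let $\theta_F(s_F)$ be the corresponding classifier. Let $O_F\subseteq(0,1)^F$ be the open set of those $s_F$ for which all $\alpha_i>0$.

By Carathéodory's theorem for cones, every supported point equals $\theta_F(s_F)$ for some independent $F$ with $s_F\in O_F$. On $O_F$ we have $\sum_i\alpha_it_i=\|w\|^2$, so $\sum_i\alpha_i\le2\|w\|^2$.

**Step 2: integrating out the other thresholds.** Put $z_j:=(1-g_j(\theta_F))/\eta$, a function of $s_F$. Then $u_j/\eta=z_j-s_j$. For $j\notin F$, the mean over $s_j$ of the factor that $j$ contributes to (4) is
$$1\ \text{ if }z_j\le0,\qquad 1-z_j+z_j^2/8\ \text{ if }0<z_j\le1,\qquad \text{at most }1/4\ \text{ if }z_j>1.$$

Let $\zeta_j$, $j\in J$, be independent variables with density $1/(1+\zeta)$ on $(0,1)$ and with the remaining mass $1-\log2$ at $+\infty$. In all three cases the mean above is at most $\Pr(\zeta_j>z_j)$. This follows from $z-\log(1+z)\ge z^2/4$ on $[0,1]$ and from $1-\log2>1/4$. The left side of (4) is therefore at most
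$$\sum_F\int_{O_F}e^{-\lambda\|w\|^2}\prod_{j\notin F}\Pr(\zeta_j>z_j)\,ds_F. \tag{6}$$

**Step 3: disjoint regions.** Let $\mu:=2\rho^2/\eta$, and define $\Phi_F:O_F\to(0,1)^F$ by $\Phi_F(s_F)_i:=s_ie^{-\mu\alpha_i}$. Say that a vector $\zeta$ *arises from* $(F,s_F)$ if $\zeta_F=\Phi_F(s_F)$ and $\zeta_j>z_j$ for all $j\notin F$. We claim that each $\zeta$ arises from at most one pair.

Suppose that it arises from two pairs, with data $(w,\alpha,z)$ and $(w',\alpha',z')$. Extend the multipliers by zero. For every $i\in J$ we have $z_i\le\zeta_ie^{\mu\alpha_i}$, with equality when $\alpha_i>0$. The same holds for the primed data. Consequently $\alpha_i>\alpha_i'$ implies $z_i>z_i'$, and $\alpha_i<\alpha_i'$ implies $z_i<z_i'$. On the other hand, the first two equations of (3) give
$$\|w-w'\|^2=\sum_i(\alpha_i-\alpha_i')(g_i-g_i')=-\eta\sum_i(\alpha_i-\alpha_i')(z_i-z_i').$$
This forces $\alpha=\alpha'$, so the two pairs coincide.

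In particular $\Phi_F$ is injective, as one sees by taking $\zeta_j=\infty$ off $F$. We now change variables and use $\Phi_F(s_F)_i\le s_i$ to obtain
$$1\ge\sum_F\int_{O_F}\frac{|\det\nabla\Phi_F|}{\prod_{i\in F}(1+s_i)}\prod_{j\notin F}\Pr(\zeta_j>z_j)\,ds_F. \tag{7}$$
Put $\Sigma:=\mathrm{diag}(s_F)$. Since $\partial\alpha/\partial s_F=-\eta W$,
$$\det\nabla\Phi_F=e^{-\mu\sum_i\alpha_i}\det(I+2\rho^2\Sigma W)\ge e^{-\lambda\|w\|^2}\det(I+2\rho^2\Sigma W). \tag{8}$$

**Step 4: the determinant.** Split $G=G^U+G^\perp$ according to the subspace and its orthogonal complement. Then $\mathrm{rank}\,G^U\le r$ and $G^\perp_{ii}\le\rho^2$. Put
$$M:=G^\perp+\rho^2I,\qquad \mathcal N:=y_F^\perp\cap\ker G^U.$$
The space $\mathcal N$ has codimension at most $r+1$.

Restricting the maximum in (5) to $\mathcal N$ shows that $W\succeq W_0:=M^{-1/2}\Pi M^{-1/2}$, where $\Pi$ is the orthogonal projection onto $M^{1/2}\mathcal N$. The matrix $M^{-1}-W_0$ is positive semidefinite and has rank at most $r+1$. The eigenvalues of $2\rho^2\Sigma^{1/2}M^{-1}\Sigma^{1/2}$ lie in $[0,2]$. By eigenvalue interlacing,
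$$\det(I+2\rho^2\Sigma W)\ge3^{-(r+1)}\det(I+2\rho^2\Sigma M^{-1}).$$

For $B\subseteq F$, principal submatrices satisfy $(M^{-1})_B\succeq(M_B)^{-1}$. Hadamard's inequality gives $\det M_B\le(2\rho^2)^{|B|}$. Expanding in principal minors, we find
$$\det(I+2\rho^2\Sigma M^{-1})=\sum_{B\subseteq F}(2\rho^2)^{|B|}\det\big((M^{-1})_B\big)\prod_{i\in B}s_i\ge\prod_{i\in F}(1+s_i).$$
Together with (7) and (8), this bounds (6) by $3^{r+1}$. ∎

### S.3 The Double Sample and the Proof of Theorem 4.2

Fix a sequence $Z$ of $2m$ labeled points. Choose $U$ by Lemma 3.1(i), and set
$$r:=2d_Z(R)+1,\qquad \rho^2:=\frac{4(d_Z(R)+1)}{R^2},\qquad d_*:=d_Z(R)+\log(e/\delta).$$
Under $\mathbb P_0$, let $\omega=(S,s)$ consist of a uniform $m$-subset $S\subset\mathbb N_{2m}$ and an independent uniform $s\in(0,1)^{2m}$. The set $S$ is the training set. Define
$$D(\theta):=\{i\in\mathbb N_{2m}:g_i(\theta)<1-2\eta\}.$$
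This set contains every misclassified point, and $u_i>\eta$ on it.

Put $\varepsilon_i=-1$ for $i\in S$ and $\varepsilon_i=1$ otherwise. We can generate $S$ by pairing the indices at random and choosing one from each pair. This shows that
$$\mathbb E_0\exp\langle\varepsilon,v\rangle\le\exp(\|v\|^2)\qquad(v\in\mathbb R^{2m}). \tag{9}$$

**Lemma S.1.** In the dithered model, for every fixed $A\subseteq\mathbb N_{2m}$,
$$\mathbb E_0\sum_{\theta\in\mathcal P(S\setminus A)}e^{-\lambda\|w\|^2}\,8^{-k_{S\setminus A}}\,\pi_{S\setminus A}\Big(\frac{17}{16}\Big)^{|D(\theta)\setminus(S\cup A)|}\le2\cdot3^{r+1}.$$

*Proof.* Expand the last factor as $\sum_B16^{-|B|}$, over $B\subseteq D(\theta)\setminus(S\cup A)$. Put $J=S\cup B$ and $q=|B|$. Then $\theta\in\mathcal P(J\setminus A)$, and the term indexed by $(S,\theta,B)$ equals
$$2^{-q}e^{-\lambda\|w\|^2}8^{-k_{J\setminus A}}\pi_{J\setminus A}.$$
Given $J$ and $\theta$, there are at most $2^{k_{J\setminus A}}$ choices of $B$. By (4), the expectation is at most
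$$3^{r+1}\sum_{q\geq0}2^{-q}\binom{2m}{m+q}\Big/\binom{2m}{m}\le2\cdot3^{r+1}.\qquad∎$$

**Lemma S.2.** Consider a family of classifiers determined by the training data and their dithers. Let $\Psi(\theta,d)$ be determined by the same data and be nondecreasing in $d$. Suppose that for every $Z$, with $\mathbb P_0$-probability at least $1-\delta/8$, all members satisfy $|D(\theta)\setminus S|\le\Psi(\theta,d_*)$. Then, with probability at least $1-\delta/2$, all members satisfy
$$m\,\mathrm{err}(\theta)\le\Psi(\theta,35\hat d)+1.$$

*Proof.* By (9), $S$ contains less than a quarter of a fixed largest shattered subset of $Z$ with probability at most $e^{-d_Z(R)/16}$. Hence, except with probability $\delta/8$, we have $d_Z(R)\le4d_S(R)+16\log(8/\delta)$. In that case $d_*\le35\hat d$.

Suppose that the conclusion fails for a training set. Fix an offending $\theta$ and draw $m$ further samples. A binomial median is at least the integer part of the mean. So, with probability at least $1/2$, this $\theta$ makes more than $\Psi(\theta,35\hat d)$ errors on the new samples. By exchangeability, the failure probability is at most $2(\delta/8+\delta/8)$. ∎

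Classifiers with $w=0$ are constant. Chernoff's bound for the two label counts shows that, with probability at least $1-\delta/2$, all of them satisfy
$$m\,\mathrm{err}(\theta)\le(1+\beta)k(\theta)+c\beta^{-1}\log(e/\delta). \tag{10}$$

**Proof of Theorem 4.2.** Apply Markov's inequality to Lemma S.1 with $A=\emptyset$. With probability at least $1-\delta/8$, every $\theta\in\mathcal P(S)$ satisfies
$$|D(\theta)\setminus S|\log\tfrac{17}{16}\le\lambda\|w\|^2+k\log8+\log\frac1{\pi_S}+\log\frac{16\cdot3^{r+1}}{\delta}.$$
At a P-stationary point, $\log(1/\pi_S)\le k\log_+(\eta/\sqrt{2\gamma C})$. Now substitute the values of $r$ and $\rho$, and apply Lemma S.2 and (10) with $\beta=1$. ∎

### S.4 Proofs of Theorem 3.1 and Corollary 3.1

Keep the setting of S.3. Let $\mathcal E$ be an event with $\mathbb P_0(\mathcal E)=e^{-\Lambda}>0$. For each $\omega\in\mathcal E$, select a penalty $C$ and a global minimizer $\theta$ on $S$ with $w\ne0$. The events we use are semialgebraic in $s$, so the selection can be made measurable.

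Write $\mathbb E$ for expectation conditional on $\mathcal E$, including any auxiliary randomness. Put $D=D(\theta)$ and
$$\Gamma:=\Lambda+r+1+\eta^{-2}\rho^2\,\mathbb E\|w\|^2,\qquad \Xi:=\Gamma\phi(\Gamma)+\eta\,\mathbb E\frac{\|w\|^2}{C},\qquad \Delta:=\mathbb E|D|.$$
Note that $\lambda\mathbb E\|w\|^2\le\Gamma\le\Xi$. Steps 1–4 prove that
$$\mathbb E|D\setminus S|\le\mathbb Ek+c\sqrt{\Gamma\,\mathbb Ek}+c\,\Xi. \tag{11}$$

We write $\mathrm I$ for mutual information and $\mathrm H$ for entropy. For a variable $Y$ jointly distributed with $\omega$, define
$$\mathcal K(Y):=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\omega\mid Y)\,\|\,\mathbb P_0\big)=\Lambda+\mathrm I(\omega;Y).$$
For discrete $Y'$, we have $\mathcal K(Y,Y')\le\mathcal K(Y)+\mathrm H(Y'\mid Y)$.

The Donsker–Varadhan inequality states that $\mathbb E\,h(\omega,Y)\le\mathcal K(Y)$ whenever $\mathbb E_0e^{h(\omega,y)}\le1$ for every $y$. Combining it with (9) and optimizing over a scalar multiple of $v$ gives
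$$\mathbb E\langle\varepsilon,v(Y)\rangle\le2\sqrt{\mathcal K(Y)\,\mathbb E\|v(Y)\|^2}. \tag{12}$$

**Step 1: a competitor from a subsample.** Fix $p\in(0,1/2]$. Let $T$ contain each index outside $D$ independently with probability $p$. Draw fresh dithers $s'$, independent of everything else.

If $T$ contains both labels, let $\bar\theta$ be its hard-margin solution with thresholds $1-\eta s_i'$. Otherwise let $\bar\theta=(0,y)$, where $y$ is the label present, or $y=1$ if $T$ is empty. Since $\theta/(1-2\eta)$ has unit margin outside $D$, the solution exists and $\|\bar w\|\le\|w\|/(1-2\eta)$.

Put $A:=D(\bar\theta)$, a function of $(T,s')$. We claim that
$$\mathbb E|A\setminus D|\le7\Gamma/p. \tag{13}$$

Condition on $\omega$, and first suppose that $T$ contains both labels. Expand $(1+p/4)^{|A\setminus D|}$ as a sum over subsets $B\subseteq A\setminus D$. These subsets are disjoint from $T$, and
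$$\Pr(T)\,(p/4)^{|B|}\le\Pr(T\cup B)\,4^{-|B|}.$$
Moreover, $\bar\theta$ is a supported point of $T\cup B$ whose violator set is exactly $B$, and $\pi_{T\cup B}(\bar\theta)=1$. The pair $(T\cup B,\bar\theta)$ thus determines $(T,B)$. Theorem 4.1 gives
$$\mathbb E_{T,s'}\big[e^{\chi};\ \text{both labels}\big]\le3^{r+1},\qquad \chi:=|A\setminus D|\log(1+p/4)-\lambda\|\bar w\|^2.$$

Put $a=(r+1)\log3>1$. From $\chi\le a-1+e^{\chi-a}$ we get $\mathbb E_{T,s'}[\chi;\text{both labels}]\le a$. Since $\log(1+p/4)\ge p/5$, this case contributes at most $5(a+2\lambda\|w\|^2)/p$ to the conditional mean of $|A\setminus D|$.

The remaining case contributes at most $\sum_\pm n_\pm(1-p)^{n_\pm}\le1/p$, where $n_\pm$ count the two labels outside $D$. Averaging over $\omega$ proves (13).

**Step 2: consequences of global optimality.** Let $V:=\{i\in S:u_i>0\}$, so that $|V|=k$ and $D\cap S\subseteq V$. The classifier $\bar\theta/(1-2\eta)$ violates only points of $A$. Comparing objective values and using $(1-2\eta)^{-4}-1\le9\eta$, we obtain
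$$k\le|A\cap S|+5\eta\|w\|^2/C.$$
Put $A':=A\cap D$. Subtracting $|A'\cap S|=|A'\cap V|$ from both sides gives
$$|V\setminus A'|\le|A\setminus D|+5\eta\|w\|^2/C. \tag{14}$$

For $0<x\le\eta$, the classifier $(1+2x)\theta$ repairs every violation with $u_i\le x$ and creates no new one. So there are at most $3x\|w\|^2/C$ such violations. Integrating against $dx/x$ over $(0,\eta]$ yields
$$\log(1/\pi_S(\theta))\le3\eta\|w\|^2/C. \tag{15}$$

**Step 3: the competitor misses few points of $D$.** Let $Y$ be any variable that determines $A$, and let $0<\epsilon\le1$. We claim that
$$\mathbb E|D\setminus A|\le c\Big[\mathcal K(Y)+\Xi+\epsilon\,\mathbb E|A|+\log(e/\epsilon)\,\mathbb E|A\setminus D|\Big]. \tag{16}$$

Since $\sum_{B\subseteq A}\epsilon^{|B|}\le e^{\epsilon|A|}$, Gibbs' inequality gives
$$\mathcal K(Y,A')\le\mathcal K(Y)+\epsilon\,\mathbb E|A|+\log(1/\epsilon)\,\mathbb E|A\setminus D|.$$
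By (14), it is therefore enough to prove
$$\mathbb E|D\setminus(S\cup A')|\le c\big[\mathcal K(Y,A')+\Xi+\mathbb E|V\setminus A'|\big]. \tag{17}$$

*Dithered model.* No support vector of $\theta$ lies in $D$, so $\theta\in\mathcal P(S\setminus A')$. Lemma S.1 and the Donsker–Varadhan inequality give
$$\log\tfrac{17}{16}\;\mathbb E|D\setminus(S\cup A')|\le\mathcal K(Y,A')+\log(2\cdot3^{r+1})+\lambda\mathbb E\|w\|^2+\log8\;\mathbb E|V\setminus A'|+\mathbb E\log\frac1{\pi_S}.$$
Together with (15), this proves (17).

*Plain model.* Let $w^\perp$ and $x_i^\perp$ denote components orthogonal to $U$. Start from $v=0$. While some $i$ has $|\langle w^\perp-v,x_i\rangle|>\eta$, add $\pm\eta\rho^{-2}x_i^\perp$ to $v$, using the sign of that inner product. Each step lowers $\|w^\perp-v\|^2$ by at least $\eta^2/\rho^2$. The expected number of steps is therefore at most $\Gamma$.

The final $v$ is determined by $4m$ nonnegative integer counts. Since geometric distributions maximize entropy for a given mean,
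$$\mathrm H(v)\le\Gamma\log\big(e(1+4m/\Gamma)\big).$$
Define $D^+:=\{i:g_i(w-w^\perp+v,\,b)<1-\eta\}$. Then $D\subseteq D^+$ and $D^+\cap S\subseteq V$. For fixed $v$, the possible sets $D^+$ form a class of VC dimension at most $r+1$. By the Sauer–Shelah lemma, $\mathrm H(D^+)\le c\,\Gamma\phi(\Gamma)$.

Apply (12) to the indicator of $B:=D^+\setminus A'$. Using $2\sqrt{xy}\le2x+y/2$, we obtain
$$\mathbb E|B\setminus S|\le3\,\mathbb E|B\cap S|+4\mathcal K(Y,A',D^+).$$
This proves (17) for the plain model.

**Step 4: chaining.** Put
$$\mathcal G:=\mathbb E\langle\varepsilon,1_D\rangle=\mathbb E|D\setminus S|-\mathbb E|D\cap S|.$$
If $\Delta<2\Gamma$, then (11) is immediate. Otherwise set $p_j:=2^j\Gamma/\Delta$ for $0\le j\le L$, where $L$ is the last index with $p_L\le1/2$. Then
$$\sum_{i\le j}p_i\le2p_j\le1,\qquad \Gamma\le2^{-j}\Delta,\qquad 2^{-L}\Delta<4\Gamma.$$

Construct $T_j$ and $A_j$ as in Step 1 with rate $p_j$. Take the $T_j$ independent given $\omega$, and use one fresh vector $s'$ for all of them. Put
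$$Y_j:=(s',T_0,\dots,T_j),\qquad \kappa_j:=\mathcal K(Y_j),\qquad e_j:=\mathbb E|A_j\triangle D|.$$
By (13), $\mathbb E|A_j\setminus D|\le7\cdot2^{-j}\Delta$, and hence $\mathbb E|A_j|\le8\Delta$. Taking $\epsilon=2^{-j}$ in (16) gives
$$e_j\le c\big[(j+1)2^{-j}\Delta+\kappa_j+\Xi\big]. \tag{18}$$

We next bound $\kappa_j$. Mutual information is at most the expected divergence from any reference law. Comparing $T_0$ with independent coins of rate $p_0$ gives $\kappa_0\le\Lambda+2p_0\Delta\le3\Gamma$.

Given $Y_j$, compare $T_{j+1}$ with independent coins of rate $p=p_{j+1}$ outside $A_j$ and rate $2^{-j}p$ on $A_j$. The divergence contributed by one index is at most

- $2p$ on $D\setminus A_j$;
- $2^{1-j}p$ on $D\cap A_j$;
- $jp\log2$ on $A_j\setminus D$;
- zero elsewhere.

The chain rule and (18) now give
$$\kappa_{j+1}\le(1+cp_{j+1})\kappa_j+c(j+1)\Gamma+cp_{j+1}\Xi.$$
Because $\sum_jp_j\le1$, iteration and a second use of (18) yield
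$$\kappa_j\le c\big[(j+1)^2\Gamma+p_j\Xi\big],\qquad e_j\le c\big[(j+1)^22^{-j}\Delta+\Xi\big]. \tag{19}$$

Write
$$1_D=1_{A_0}+\sum_{j=1}^L(1_{A_j}-1_{A_{j-1}})+(1_D-1_{A_L}).$$
Applying (12) to every term except the last gives
$$\mathcal G\le2\sqrt{8\kappa_0\Delta}+2\sum_{j=1}^L\sqrt{\kappa_j(e_j+e_{j-1})}+e_L.$$
By (19) and the identity $p_j2^{-j}\Delta=\Gamma$,
$$\kappa_j(e_j+e_{j-1})\le c\big[(j+1)^42^{-j}\Gamma\Delta+(j+1)^2\Gamma\Xi+p_j\Xi^2\big].$$
Summing the square roots, we get
$$\mathcal G\le c\big[\sqrt{\Gamma\Delta}+(L+1)^2\sqrt{\Gamma\Xi}+\Xi\big].$$

The middle term is at most $\Xi+(L+1)^4\Gamma$, and $(L+1)^4\Gamma\le c\,2^{L/2}\Gamma\le c\sqrt{\Gamma\Delta}$. Thus $\mathcal G\le c(\sqrt{\Gamma\Delta}+\Xi)$.

Finally, $\Delta\le2\mathbb Ek+\max\{\mathcal G,0\}$. The arithmetic–geometric mean inequality then gives $\mathcal G\le c(\sqrt{\Gamma\mathbb Ek}+\Xi)$. Since $|D\cap S|\le k$, this proves (11).

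**Step 5: proof of Theorem 3.1.** By (11), for an absolute constant $c_1$,
$$\mathbb E|D\setminus S|\le(1+\beta)\mathbb Ek+c_1\eta\,\mathbb E\frac{\|w\|^2}{C}+c_1\big(\beta^{-1}+\phi(\Gamma)\big)\Gamma. \tag{20}$$
Set $\eta_0:=\min\{1/100,\,1/(4c_1)\}$. Let $\mathcal E$ be the event that, for some $C$, some global minimizer with $w\ne0$ satisfies
$$|D\setminus S|>(1+\beta)k+\frac{\|w\|^2}{4C}+K_1\big(\beta^{-1}+\phi(d_*)\big)d_*\Big(1+\frac{\|w\|^2}{R^2}\Big).$$

Suppose that $\mathbb P_0(\mathcal E)>\delta/8$, and select such a minimizer on $\mathcal E$. Then $\Lambda\le\log(8/\delta)$, so
$$\Gamma\le5\eta^{-2}d_*\big(1+\mathbb E\|w\|^2/R^2\big).$$
Take $K_1=5c_1\eta^{-2}$. By the monotonicity of $\phi$ and of $d\phi(d)$, averaging the inequality that defines $\mathcal E$ contradicts (20). Hence $\mathbb P_0(\mathcal E)\le\delta/8$. Lemma S.2, applied to pairs $(C,\theta)$, and (10) now give (2). ∎

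**Proof of Corollary 3.1.** With $K$ from Theorem 3.1, put
$$\beta:=\min\{1,\sqrt{d/(m\tau)}\},\qquad a:=2K\big(\beta^{-1}+\phi(d)\big)d,\qquad C:=\frac{R^2}{4a},$$
where $\beta=1$ if $\tau=0$. Apply the theorem with $\delta/2$, so that $\hat d\le2d$. It gives
$$m\,\mathrm{err}(\theta)\le(1+\beta)\frac{f(\theta)}{C}+a\le(1+\beta)\big(k(\theta^*)+2a\big)+a.$$
Since all $t_i\le1$, Bernstein's inequality shows that
$$k(\theta^*)\le(1+\beta)m\tau+c\beta^{-1}\log(2/\delta)$$
with probability at least $1-\delta/2$. The claim follows from $\beta m\tau\le\sqrt{m\tau d}$ and $d/\beta\le d+\sqrt{m\tau d}$. ∎

### S.5 Proof of Theorem 3.2

**Step 1: the points.** Let $f_1,f_2,e_0,e_1,\dots$ be orthonormal, with the first three spanning the subspace. Lemma 3.1(ii) gives $d_X(2)\le34$. For $1\le l\le L:=\lceil\sqrt m\rceil$, define
$$h_l:=144\cdot16^l\Big(2+\sum_{i<l}h_i^2\Big),\qquad \alpha_l:=\frac{4^{-l}}{h_l},\qquad n_l:=f_1+2^{-l}f_2,$$
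$$\xi:=\sum_{l\le L}4^{-l}n_l,\qquad \sigma_l:=1-\alpha_l-h_l\langle n_l,\xi\rangle,\qquad x_l:=h_ln_l+\sigma_le_0+e_l.$$
Give the label $1$ to every $x_l$ and to $x_+:=e_0$. Give the label $-1$ to $x_-:=-e_0$.

The classifier $w^0:=e_0+\xi+\sum_l\alpha_le_l$, $b^0:=0$ has norm less than $2$ and margin exactly $1$ at every point. Since $0\le\langle n_l,\xi\rangle<1/2$, we have $|\sigma_l|\le h_l/2$. Hence the numbers
$$\alpha_\pm:=\tfrac12\Big(1-\sum_l\alpha_l\sigma_l\mp\sum_l\alpha_l\Big)$$
are positive. Together with the $\alpha_l$, they are multipliers for $(w^0,0)$ in (3). Consequently, for every $\theta$,
$$Q(\theta):=\tfrac12\|w\|^2-\tfrac12\|w^0\|^2=\tfrac12\|w-w^0\|^2+\sum_i\alpha_i\big(g_i(\theta)-1\big). \tag{21}$$

**Step 2: some omitted point is misclassified.** Let $T$ be a set of these points that contains $x_+$ and $x_-$ and omits some $x_l$. Let $l$ be the least omitted index.

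Suppose that $\theta$ has unit margin on $T$ and $g_j(\theta)\ge0$ at every omitted point. Then (21) gives
$$Q(\theta)\ge-\sum_{j\ge l}\alpha_j\ge-\tfrac43\alpha_l.$$

We construct a better classifier. Put
$$v:=-\frac{12\cdot2^l}{h_l}\big(f_2-2^{-l-1}f_1\big),\qquad w':=w^0+v-\sum_{i<l}\langle v,x_i\rangle e_i.$$
Under $(w',0)$, the margins of $x_+$, $x_-$ and the $x_i$ with $i<l$ remain $1$. The margin of $x_l$ decreases by $6$. For $j>l$, the margin of $x_j$ increases by an amount in $[0,6h_j/h_l]$. So $(w',0)$ has unit margin on $T$. Also,
$$\|w'-w^0\|^2\le144\cdot4^lh_l^{-2}\Big(2+\sum_{i<l}h_i^2\Big)=\alpha_l.$$
By (21),
$$Q(w',0)\le\tfrac12\alpha_l-6\alpha_l+2\alpha_l<-\tfrac43\alpha_l.$$
The hard-margin solution of $T$ therefore has negative margin at some omitted point.

**Step 3: the distribution.** Let $P_m$ give mass $(\log m)/(4m)$ to each $x_l$, mass $1/4$ to $x_-$, and the remaining mass to $x_+$. Each $x_l$ is absent from the sample with probability $(1+o(1))m^{-1/4}$, and these events are negatively correlated. So, with probability tending to one, some $x_l$ is absent, $x_-$ is present, and $x_+$ occurs more often than $x_-$.

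On this event, Step 2 proves the claim for the hard-margin SVM.

Now let $\theta$ be a global minimizer of the plain model, for any $C$. It satisfies the margin at $x_+$, because otherwise $(0,1)$ would have a smaller objective value. It is also a hard-margin solution for the set $T$ of sample points that it satisfies. If $x_-\notin T$, then $w=0$ and the error is at least $1/4$. If $x_-\in T$, Step 2 shows that $\theta$ misclassifies some $x_l$. In both cases the error is at least $(\log m)/(4m)$. ∎

## References

[1] C. Cortes and V. Vapnik, "Support-vector networks," *Mach. Learn.*, vol. 20, 1995.

[2] H. Wang, Y. Shao, S. Zhou, C. Zhang and N. Xiu, "Support vector machine classifier via $L_{0/1}$ soft-margin loss," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, 2022; arXiv:1912.07418.

[3] J. P. Brooks, "Support vector machines with the ramp loss and the hard margin loss," *Oper. Res.*, vol. 59, 2011.

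[4] J. Liu, L.-W. Huang, Y.-H. Shao, W.-J. Chen and C.-N. Li, "Nonlinear kernel support vector machine with 0-1 soft margin loss," arXiv:2203.00399.

[5] R. Lin, Y. Yao and Y. Liu, "Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss," arXiv:2306.13991.

[6] P. Zhang, N. Xiu and H. Qi, "Local duality for sparse support vector machines," arXiv:2601.20170.

[7] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," *ICML*, 2012.

[8] P. L. Bartlett, "The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[9] K. G. Larsen and N. Schalburg, "Tight generalization bounds for large-margin halfspaces," arXiv:2502.13692.

[10] A. Grønlund, L. Kamma and K. G. Larsen, "Near-tight margin-based generalization bounds for support vector machines," *ICML*, 2020.

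[11] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *COLT*, 2020.

[12] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: new applications and an optimal SVM margin bound," *ALT*, 2021.

[13] S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845.

[14] S. Hanneke, K. G. Larsen and N. Zhivotovskiy, "Revisiting agnostic PAC learning," *FOCS*, 2024.

[15] M. E. Mathiasen, J. Qian and N. Zhivotovskiy, "An optimal agnostic PAC algorithm," arXiv:2608.06363.

[16] N. Alon, S. Hanneke, R. Holzman and S. Moran, "A theory of PAC learnability of partial concept classes," *FOCS*, 2021.

[17] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[18] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

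[19] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[20] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[21] A. R. Asadi, E. Abbe and S. Verdú, "Chaining mutual information and tightening generalization bounds," *NeurIPS*, 2018.

[22] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," *COLT*, 2020.

[23] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[24] S. Mendelson, "Learnability in Hilbert spaces with reproducing kernels," *J. Complexity*, vol. 18, 2002.
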